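# Collage-Reg: What Small Interventional Shapley Values Certify for Product-Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley regularisation penalises the Shapley value (SV) of a feature so that the trained model stops reacting to that feature. We study when this works for interventional SVs of kernel machines. Take any product kernel with unit diagonal on $d$ features, and any background distribution, however dependent. We prove that if a unit-norm model gives a feature an SV of magnitude at most $\varepsilon$ at every input, then changing that feature moves the prediction at $x$ by at most $C(d_x\varepsilon)^c$. Here $d_x\le 2d$ is an explicit effective dimension and $C,c$ are universal, with $c$ very small. For nonnegative kernels and well-separated values of the feature, the threshold $\varepsilon\asymp1/d_x$ is sharp for every background. It suffices to control the SV on average over *collages*, which mix an observation with a few background rows. This gives Collage-Reg, a regulariser with a polynomial finite-sample guarantee against a specified shift of one feature. Penalising SVs on the data alone has no such guarantee. For tree ensembles with categorical splits and total leaf weight $B\in[d^4,e^d]$, we show that the worst-case threshold is instead $\exp(-\Theta(\sqrt{d\log B}))$.

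## 1 Introduction

Shapley values [12, 19] are used to make decisions about models as well as to describe them. Features with small SVs are discarded, and SVs are penalised during training. In RKHS-SHAP, Chau et al. [5] introduced such a penalty for kernel methods. They showed experimentally that its interventional form, ISV-Reg, protects a model against covariate shift in the penalised feature. All these uses depend on *soundness*: a small SV should imply that changing the feature has a small effect.

Three obstacles stand in the way. (1) An SV averages signed contributions, which may cancel. (2) Interventional SVs evaluate the model outside the data support, and these evaluations can cancel the effect of a feature at every data point [1]. (3) The coalition that measures the true effect has weight only $1/d$, and with dependent features no orthogonal decomposition separates it from the others. Bhattacharjee et al. [1] proved a quantitative guarantee after replacing the background by the product of its marginals. For the original, dependent background, their guarantee requires the SV to be exactly zero.

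We prove quantitative soundness for product-kernel machines under every background distribution. Our contributions are the following.

**1.** For product kernels with unit diagonal, we bound the effect of a feature by its mean absolute SV on collages. The loss is linear in an effective dimension $d_x\le2d$ and polynomial, with a large universal degree, in the ratio of the RKHS norm to the target accuracy. No assumption is made on the distribution or the lengthscales. For nonnegative kernels, the factor $d_x$ is necessary for every background.

**2.** We derive Collage-Reg, which provably protects such a model against a specified shift of one feature using polynomially many collages. The on-data penalty can fail with three features.

**3.** We show that kernel machines differ sharply from tree ensembles. With categorical splits and total leaf weight $B\in[d^4,e^d]$, the smallest uniform bound on the SV that is compatible with a unit effect, over all backgrounds, is $\exp(-\Theta(\sqrt{d\log B}))$.

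Section 2 reviews Shapley values and kernels. Section 3 states the soundness theorem, and Section 4 applies it to regularisation. Section 5 gives the two counterexamples and Section 6 concludes. Proofs are in Appendix B.

## 2 Background Materials

**Notation.** The input space is a product $\mathcal X=\prod_{j\in D}\mathcal X_j$ of Borel subsets of $\mathbb R$, where $D=\{1,\dots,d\}$ and $d\ge2$. We fix a feature $A$, put $N=D\setminus\{A\}$ and $m=d-1$, and write inputs as $(a,x)$ with $a\in\mathcal X_A$ and $x\in\mathcal X_N$. The *background* $P$ is any distribution on $\mathcal X$, population or empirical. Its marginal on $\mathcal X_N$ is $Q$, and points of $\mathcal X_N$ are called *rows*. The letters $C,c$ denote positive universal constants that may change between occurrences.

### 2.1 The Shapley Value

For a bounded measurable model $f$ and an input $w$, the interventional value function [10] is $\nu_{w,S}(f)=\mathbb E_{Z\sim P}f(w_S,Z_{S^c})$. The SV of $A$ is

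$$\phi(w)=\frac1d\sum_{S\subseteq N}\binom{d-1}{|S|}^{-1}\big(\nu_{w,S\cup\{A\}}(f)-\nu_{w,S}(f)\big).$$

All SVs in this paper are interventional.

**From effects to Shapley values.** The *effect* of changing $a'$ to $a$ is the function $g=f(a,\cdot)-f(a',\cdot)$. Let $S_s\subseteq N$ contain each feature independently with probability $s$, and define

$$(Tg)(x)=\int_0^1\mathbb E_{Z\sim Q}\,\mathbb E_{S_s}\,g(Z_{S_s},x_{N\setminus S_s})\,ds .$$

Writing the Shapley weights as beta integrals, as in Owen [16], gives

$$\phi(a,x)-\phi(a',x)=(Tg)(x).\tag{1}$$

Likewise, if $f(a,x)=\chi(a)g(x)$ and $\chi(Z_A)$ is independent of $Z_N$ under $P$, then

$$\phi(a,x)=\big(\chi(a)-\mathbb E\chi(Z_A)\big)(Tg)(x).\tag{2}$$

Soundness is therefore a question about inverting $T$ stably.

**Related work on soundness.** The closest work is that of Bhattacharjee et al. [1]. For any background, they show that a feature can be discarded exactly when its SV vanishes on the product of the marginal supports. For a product background and any $[0,1]$-valued model, they show that a mean absolute SV of $\varepsilon$ allows the feature to be discarded with mean squared error at most $d^2\varepsilon$. Our result restricts the model and leaves the background free, and it bounds the effect at each individual point.

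Slack et al. [20] hide features using off-support behaviour, and Bilodeau et al. [2] show that an attribution at one point need not reveal counterfactual behaviour. Raskutti et al. [18] classify what zero importance can mean; our target is a quantitative form of their functional null. The stability results in [5, 11, 13] run in the opposite direction, from models or inputs to attributions. Other attribution penalties appear in [7, 9].

### 2.2 Kernel Methods

As in [5], we use a product kernel $k=\prod_{j\in D}k^{(j)}$ with RKHS $\mathcal H_k$ and norm $\|\cdot\|$. **Throughout, each $k^{(j)}$ is real-valued and measurable, has a separable RKHS, and satisfies $k^{(j)}(u,u)=1$.** Examples include Gaussian kernels with arbitrary per-feature lengthscales, products of univariate Matérn kernels, and normalised categorical kernels.

**Definition 1 (Effective dimension).** For rows $x,z$, let

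$$\Gamma_x(z)=\sum_{j\in N}\big(1-k^{(j)}(x_j,z_j)\big),\qquad d_x=\Big(\mathbb E_{Z\sim Q}\frac1{1+\Gamma_x(Z)}\Big)^{-1}.$$

Always $1\le d_x\le2d$. For a Gaussian kernel with lengthscale $l$, we have $\Gamma_x(z)\le\|x-z\|_2^2/(2l^2)$. So $d_x\le3$, in any dimension, whenever $l$ is at least the median distance from $x$ to the background.

## 3 Soundness of Shapley Values in an RKHS

SVs at data points do not determine effects (Section 5), so we must choose where else to evaluate them.

**Definition 2 (Collage).** Fix a row $x$ and an integer $R\ge1$. Let $\theta(z)=R/(R+\Gamma_x(z))$, and let $\tilde Q$ be the probability measure proportional to $\theta Q$. Draw independently

- $Z_0\sim Q$ and $Z_1,\dots,Z_R\sim\tilde Q$;
- $\xi$ uniform on the simplex $\{\xi\in[0,\infty)^{R+1}:\sum_i\xi_i\le1\}$.

Then, independently for each $j\in N$, set $W_j=Z_{i,j}$ with probability $\xi_i\theta(Z_i)$ for $i=0,\dots,R$, and $W_j=x_j$ otherwise. We call $W$ a *collage* and denote its law by $\pi_{x,R}$.

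The law $\pi_{x,R}$ does not depend on the model. Rows far from $x$ are chosen less often and contribute fewer features.

**Theorem 3 (Soundness).** *There are universal constants $C,c>0$ such that the following holds for every kernel as in Section 2.2, every background, every $f\in\mathcal H_k$, all $a,a',x$, and every integer $R\ge1$. With*

$$\mathcal E_R=\mathbb E_{W\sim\pi_{x,R}}|\phi(a,W)-\phi(a',W)|,$$

*we have*

$$|f(a,x)-f(a',x)|\le C^R\,d_x\,\mathcal E_R+Ce^{-cR}\|f\|.\tag{3}$$

*If moreover $\Gamma_x\le\gamma$ holds $Q$-almost surely and $R\ge\gamma>0$, then*

$$|f(a,x)-f(a',x)|\le C^R\,\mathcal E_R+(C\gamma/R)^{R/2}\|f\|.\tag{4}$$

Both coefficients in (3) are exponential in $R$, so balancing them gives a polynomial bound.

**Corollary 4.** *In the same setting, suppose $\|f\|\le1$ and $\sup_{\mathcal X}|\phi|\le\varepsilon$. Then*

$$|f(a,x)-f(a',x)|\le C(d_x\varepsilon)^c .$$

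*If $\Gamma_x\le\gamma$ almost surely and $\varepsilon$ is below a threshold depending only on $\gamma$, the right side can be replaced by $\varepsilon^{1-C/\log\log(1/\varepsilon)}$.*

One may take $\mathcal X$ to be the product of the marginal supports, since restricting the domain does not increase the RKHS norm. The second bound is nearly linear and free of $d$. It applies to Gaussian kernels whose lengthscale is comparable to the diameter of the data.

**Why the RKHS norm helps.** The mean of $g$ over a collage is a polynomial in the mixing weights, so it extends to complex weights. For a product kernel, it equals a known exponential times a function of slow growth. If some background row is far from $x$, we give that row a *negative* weight. The integral defining $T$ then concentrates on nearly full coalitions. At a suitably chosen weight vector the slowly growing factor is almost constant, and cancellation is impossible. If almost all rows are near $x$, a Taylor expansion suffices. In both cases a Remez inequality transfers the conclusion back to real collages.

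### 3.1 Sharpness

**Proposition 5.**

*(i) Suppose all $k^{(j)}$ are nonnegative. For every background and every $(a,x)$, the unit-norm model $f=k((a,x),\cdot)$ satisfies $\sup|\phi|\le2/d_x$ and $f(a,x)-f(a',x)=1-k^{(A)}(a,a')$.*

*(ii) For every $R\ge1$ there is an instance of Theorem 3 with $\Gamma_x\le1$, $f\neq0$ and $\mathcal E_R=0$, in which $|f(a,x)-f(a',x)|\ge(R+3)^{-3(R+3)}\|f\|$.*

Part (i) and Corollary 4 determine the detection threshold for each background separately. For nonnegative kernels with $k^{(A)}(a,a')\le1/2$,

$$\frac c{d_x}\le\inf\Big\{\sup|\phi|:\ \|f\|\le1,\ |f(a,x)-f(a',x)|\ge\tfrac12\Big\}\le\frac2{d_x}.$$

Part (ii) shows that, for $\gamma=1$, the remainder $R^{-\Theta(R)}$ in (4) is optimal up to the constant in the exponent. In particular, no fixed number of rows per collage works for all accuracies and dimensions.

## 4 Shapley Regularisation

**Formulation.** Let $(X_A,X_A',X_N)$ have any joint law. Here $(X_A,X_N)$ is an input and $X_A'$ is the value of feature $A$ after an anticipated shift, such as added measurement noise. Given this triple, draw $W\sim\pi_{X_N,R}$. With the kernel and background held fixed, let $(a_i,a_i',w_i)_{i=1}^{n'}$ be independent copies of $(X_A,X_A',W)$. The Collage-Reg penalty is

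$$\hat\Omega(f)=\frac1{n'}\sum_{i=1}^{n'}\big(\phi(a_i,w_i)^2+\phi(a_i',w_i)^2\big).$$

This is the ISV-Reg penalty of [5], evaluated at different points. Let $\bar d=\operatorname{ess\,sup}d_{X_N}\le2d$.

**Theorem 6 (Protection against shift).** *For a kernel as in Section 2.2 and any background, with probability at least $1-\delta$, every $f\in\mathcal H_k$ satisfies*

$$\mathbb E\big|f(X_A',X_N)-f(X_A,X_N)\big|^2\le C^R\bar d^{\,2}\Big(\hat\Omega(f)+\|f\|^2\sqrt{\tfrac{\log(2/\delta)}{n'}}\Big)+Ce^{-cR}\|f\|^2 .$$

**Choice of parameters.** Let $\hat L$ be a nonnegative empirical risk with $\hat L(0)\le1$. Let $\hat f$ minimise

$$\hat L(f)+\lambda_f\|f\|^2+\lambda_S\hat\Omega(f)$$

over any subspace of $\mathcal H_k$. Comparison with $f=0$ gives $\|\hat f\|^2\le1/\lambda_f$ and $\hat\Omega(\hat f)\le1/\lambda_S$. For $\epsilon,\lambda_f\in(0,1]$, put $\Lambda=2/(\epsilon\lambda_f)$. Theorem 6 then bounds the mean squared change in prediction by $\epsilon$, using

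$$R=O(\log\Lambda),\qquad\lambda_S=\bar d^{\,2}\Lambda^{O(1)},\qquad n'=\bar d^{\,4}\Lambda^{O(1)}\log(2/\delta).$$

## 5 Examples

We give two exact constructions. The first shows why we leave the data support, and the second why we use the RKHS norm.

### 5.1 Penalising on the data alone

This is a small instance of the off-support cancellation found in [1]. Let $d=3$, and let the training inputs and background consist of the four points $(a,u,u)$ with $a,u\in\{\pm1\}$. The label is $a$. Let $f$ be any function in a Gaussian RKHS that equals $a(3x_1x_2-2)$ on $\{\pm1\}^3$.

Since $T(x_1x_2)=(x_1x_2+1)/3$, equation (2) gives $\phi(a,x)=a(x_1x_2-1)$ on the cube. Thus $f$ fits every label and has zero SV at every data point. With squared loss, the ISV-Reg minimiser over $\mathcal H_k$ has training error at most $\lambda_f\|f\|^2$ for *every* $\lambda_S$. For small $\lambda_f$, flipping $a$ therefore changes its prediction by nearly $2$.

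### 5.2 Tree ensembles

A *box* is a product of measurable subsets of the $\mathcal X_j$. An *ensemble of weight at most $B$* is a finite sum $\sum_ic_i\mathbf 1_{E_i}$ over boxes, with $\sum_i|c_i|\le B$. These are tree ensembles with arbitrary subset (categorical) splits and total leaf weight at most $B$. The number of trees is unrestricted. Like kernel machines, they are sums of products, and the same algorithm computes the SVs of both [14]. Their soundness is very different.

**Theorem 7 (Threshold for tree ensembles).**

*(i) For any background, if an ensemble of weight at most $B$ has $f(a,x)-f(a',x)=1$ for some $a,a',x$, then*

$$\sup|\phi|\ge\tfrac12\exp\Big(-\sqrt{2\pi d\log(d^2B)}\Big).$$

*(ii) Let $d$ be sufficiently large and $d^4\le B\le e^d$. Let $Q$ be uniform on at least $d$ rows, with no ties in any column. Let $\chi$ be an indicator function with $\chi(Z_A)$ independent of $Z_N$. Then some ensemble of weight at most $B$ satisfies $f(a,x)=\chi(a)$ for all $a$ and all background rows $x$, while*

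$$\sup|\phi|\le\exp\big(-c\sqrt{d\log B}\big).$$

The condition on $\chi$ holds for an independent binary attribute. It also holds when $\chi$ indicates values of $A$ that never occur in the background, as after a shift. In either case feature $A$ alone decides the prediction on every background row, yet its SV is superpolynomially small at every input.

## 6 Conclusion, limitations, and future directions

For product kernels with unit diagonal, small interventional SVs on collages certify small effects under every background. This gives Shapley regularisation a guarantee against a specified covariate shift.

The constants are not optimised. The proof of (3) gives $c<10^{-24}$, so the result establishes polynomial scaling and is not a numerically useful certificate. We have not evaluated Collage-Reg empirically or bounded its cost in predictive accuracy. Theorem 7(ii) does not cover ensembles restricted to threshold splits or to polynomially many leaves. It remains open whether the exponent in Corollary 4 can be made close to one for all lengthscales, and whether (3) extends to non-product kernels such as the isotropic Matérn family.

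## References

[1] R. Bhattacharjee, K. Frohnapfel, U. von Luxburg. How to safely discard features based on aggregate SHAP values. COLT, 2025. arXiv:2503.23111.

[2] B. Bilodeau, N. Jaques, P. W. Koh, B. Kim. Impossibility theorems for feature attribution. *PNAS*, 2024.

[3] P. Borwein, T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.*, 1997.

[4] Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.*, 1973.

[5] S. L. Chau, R. Hu, J. Gonzalez, D. Sejdinovic. RKHS-SHAP: Shapley values for kernel methods. NeurIPS, 2022. arXiv:2110.09167.

[6] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

[7] G. Erion, J. D. Janizek, P. Sturmfels, S. M. Lundberg, S.-I. Lee. Improving performance of deep learning models with axiomatic attribution priors and expected gradients. *Nature Machine Intelligence*, 2021.

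[8] W. K. Hayman. The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.*, 1974.

[9] J. M. Hickey, P. G. Di Stefano, V. Vasileiou. Fairness by explicability and adversarial SHAP learning. arXiv:2003.05330, 2020.

[10] D. Janzing, L. Minorics, P. Blöbaum. Feature relevance quantification in explainable AI: a causal problem. AISTATS, 2020.

[11] C. Lin, I. Covert, S.-I. Lee. On the robustness of removal-based feature attributions. NeurIPS, 2023.

[12] S. M. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS, 2017.

[13] A. Miroshnikov, K. Kotsiopoulos, K. Filom, A. Ravi Kannan. Stability theory of game-theoretic group feature explanations for machine learning models. arXiv:2102.10878, 2021.

[14] M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, S. L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.

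[15] D. J. Newman, T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.

[16] G. Owen. Multilinear extensions of games. *Management Science*, 1972.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[18] G. Raskutti, K. Sankaran, J. Ye. Null importance: disentangling relevance for interpretable machine learning. arXiv:2609.19511, 2026.

[19] L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.

[20] D. Slack, S. Hilgard, E. Jia, S. Singh, H. Lakkaraju. Fooling LIME and SHAP: adversarial attacks on post hoc explanation methods. AIES, 2020.

[21] R. Speicher, R. Woroudi. Boolean convolution. *Fields Inst. Commun.* 12, 1997.

## A Computational complexity

To sample from $\tilde Q$, draw $Z\sim Q$ and accept with probability $\theta(Z)$. The acceptance rate is at least $1/d_x$, so a collage costs $O(R\,d_x\,d)$ univariate kernel evaluations in expectation. For a kernel expansion with $n$ terms and a background of $n_b$ rows, each SV can be computed exactly in $O(n\,n_b\,d^2)$ operations [14]. The penalty $\hat\Omega$ is a positive semidefinite quadratic form in the expansion coefficients.

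## B Proofs

### B.1 Proof of Theorem 3

Let $g=f(a,\cdot)-f(a',\cdot)$ and $h=Tg$. The function $g$ lies in the RKHS of $\prod_{j\in N}k^{(j)}$, with $\|g\|\le2\|f\|$. By (1), $\mathcal E_R=\mathbb E|h(W)|$. By homogeneity, it suffices to assume $\|g\|=1$ and prove the bounds with $1$ in place of $\|f\|$. Fix $x$, and write $\Gamma=\Gamma_x$ and $\tau=1/d_x$.

The proof has three parts. (1) We extend $g$ and $h$ to complex mixing weights and bound their growth. (2) We bound the extension of $h$ by its values on collages. (3) We bound $g(x)$ by the extension of $h$, treating nearby and distant rows separately.

A *mixture* $y=\sum_iy_i[z_i]$ is a finite list of rows, possibly repeated, with complex weights. Define

$$G(y)=\int g\;d\bigotimes_{j\in N}\Big(\delta_{x_j}+\sum_iy_i(\delta_{z_{i,j}}-\delta_{x_j})\Big),$$

and define $H(y)$ in the same way from $h$. For a fixed list, both are polynomials in the weights, with real coefficients and degree at most $m$. Also $G(0)=g(x)$. Each factor measure has total mass one, so the definition of $T$ gives

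$$H(y)=\mathbb E_{Z\sim Q}\int_0^1G\big((1-s)y+s[Z]\big)\,ds.\tag{5}$$

For $r>0$ put

$$\Gamma(y)=\sum_iy_i\Gamma(z_i),\quad|y|=\sum_i|y_i|,\quad|y|_*=\sum_i|y_i|\sqrt{\Gamma(z_i)},\quad\|y\|_r=\sum_i|y_i|\Big(1+\frac{\Gamma(z_i)}r\Big).$$

Since $2\sqrt{r\Gamma}\le r+\Gamma$,

$$|\Gamma(y)|\le r\|y\|_r,\qquad|y|_*^2\le r\|y\|_r^2/4.\tag{6}$$

**Proposition B.1 (Growth).** *For every mixture $y$, row $z$ and $s\in[0,1]$,*

$$|G(y)|\le\exp\big(-\operatorname{Re}\Gamma(y)+|y|_*^2\big),\tag{7}$$

$$|G((1-s)y+s[z])|\le\exp\big(-(1-s)\operatorname{Re}\Gamma(y)-\tfrac12s(1-s)\Gamma(z)+|y|_*^2\big),\tag{8}$$

$$|H(y)|\le\min(1,9\tau)\exp\big(|\Gamma(y)|+|y|_*^2\big).\tag{9}$$

*Proof.* Let $\psi_j$ be the feature map of $k^{(j)}$. Put $v_{ij}=\psi_j(z_{i,j})-\psi_j(x_j)$ and $\gamma_{ij}=1-k^{(j)}(x_j,z_{i,j})$. Then $\langle\psi_j(x_j),v_{ij}\rangle=-\gamma_{ij}$ and $\|v_{ij}\|^2=2\gamma_{ij}$. By Cauchy–Schwarz in the complexified tensor product,

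$$|G(y)|^2\le\prod_j\Big\|\psi_j(x_j)+\sum_iy_iv_{ij}\Big\|^2=\prod_j\Big(1-2\operatorname{Re}\sum_iy_i\gamma_{ij}+\Big\|\sum_iy_iv_{ij}\Big\|^2\Big).$$

Minkowski's inequality gives $\sum_j\|\sum_iy_iv_{ij}\|^2\le2|y|_*^2$. Together with $1+u\le e^u$, this proves (7).

For (8), put $t=1-s$ and apply (7) with

$$\big(t|y|_*+s\sqrt{\Gamma(z)}\big)^2\le(t^2+2st)|y|_*^2+(s^2+st/2)\Gamma(z),$$

noting that $t^2+2st\le1$. Finally, (9) follows from (5), (8) and

$$\int_0^1e^{-s(1-s)\Gamma/2}\,ds\le\min(1,8/\Gamma)\le9/(1+\Gamma).\qquad\square$$

**Proposition B.2 (Polynomials on a simplex).** *There is a universal $C_0\ge1$ with the following property. Let $p$ be a real polynomial of degree at most $K\ge1$ in $q$ variables, and let $\xi$ be uniform on $\Delta=\{\xi\ge0:\sum_i\xi_i\le1\}$. Then*

$$\max_{\zeta\in\mathbb C^q,\ \|\zeta\|_1\le22}|p(\zeta)|\le2^qC_0^K\,\mathbb E|p(\xi)|.$$

*Proof.* We use the Remez inequality of Brudnyi and Ganzburg [4]. If a measurable set $E$ occupies a fraction $\lambda>0$ of a convex body in $\mathbb R^q$, then on that body

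$$|p|\le\mathsf T_K\Big(\frac{1+(1-\lambda)^{1/q}}{1-(1-\lambda)^{1/q}}\Big)\sup_E|p|,$$

where $\mathsf T_K$ is the Chebyshev polynomial. By Markov's inequality, $E=\{|p|\le2^q\mathbb E|p(\xi)|\}$ has $\lambda\ge1-2^{-q}$. Since $\mathsf T_K(3)\le6^K$,

$$M:=\max_\Delta|p|\le6^K2^q\,\mathbb E|p(\xi)|.$$

For $\xi\in\Delta$, the polynomial $t\mapsto p(t\xi)$ is bounded by $M$ on $[0,1]$. By Bernstein's ellipse inequality, it is bounded by $(3+\sqrt8)^KM\le6^KM$ on $\{|t|+|t-1|\le3\}$, which contains the unit disc. So each homogeneous part $p_n$ of $p$ is bounded by $6^KM$ on $\Delta$.

The symmetric $n$-linear form of $p_n$ is

$$(v_1,\dots,v_n)\mapsto\frac1{n!}\sum_{I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}p_n\Big(\sum_{i\in I}v_i\Big).$$

On standard basis vectors it is at most $(2e)^n6^KM$ in modulus. Hence $|p_n(\zeta)|\le(44e)^n6^KM$ for $\|\zeta\|_1\le22$. Sum over $n\le K$. $\square$

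For a list of rows $\mathbf z$, define

$$\mathcal M(\mathbf z)=\max\{|H(y)|:\ y\text{ a mixture on }\mathbf z,\ \|y\|_R\le22\}.$$

Appending rows cannot decrease $\mathcal M$. For $\mathbf z=(z_0,\dots,z_R)$, let $\mathcal E(\mathbf z)$ be the mean of $|h(W)|$ over collages built from these rows. With $\mathbf Z=(Z_0,\dots,Z_R)$ as in Definition 2, we have $\mathcal E_R=\mathbb E\,\mathcal E(\mathbf Z)$.

**Proposition B.3 (From complex weights to collages).** *For each $C_1\ge1$ there is a $C_2$, depending only on $C_1$, such that for all $\mathbf z=(z_0,\dots,z_R)$,*

$$\mathcal M(\mathbf z)\le C_2^R\,\mathcal E(\mathbf z)+\tau C_1^{-R}.$$

*Proof.* Let $F(\zeta)=H(\sum_i\zeta_i\theta(z_i)[z_i])$. This mixture has $\|\cdot\|_R$-norm $\|\zeta\|_1$. For $\xi\in\Delta$ we have $F(\xi)=\mathbb E[h(W)\mid\mathbf z,\xi]$, so $\mathbb E|F(\xi)|\le\mathcal E(\mathbf z)$.

Put $\rho=44C_0$. By (6) and (9), $|F|\le M:=9\tau e^{R(\rho+\rho^2)}$ on $\|\zeta\|_1\le\rho$. By Cauchy's estimate along lines through $0$, the degree-$K$ Taylor polynomial $p$ of $F$ satisfies $|F-p|\le M(\|\zeta\|_1/\rho)^K$ for $\|\zeta\|_1\le\rho/2$. Proposition B.2 gives

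$$\mathcal M(\mathbf z)\le2^{R+1}C_0^K\big(\mathcal E(\mathbf z)+M\rho^{-K}\big)+M2^{-K}\le2^{R+1}C_0^K\,\mathcal E(\mathbf z)+2^{R+2-K}M.$$

Take $K$ to be a sufficiently large multiple of $R$. $\square$

**Proposition B.4 (Nearby rows).** *Suppose $\Gamma\le\gamma$ holds $Q$-almost surely, and let $\rho\ge11$. Then*

$$|g(x)|\le2\,\mathbb E\max_{|y|\le11}|H(y)|+(2e/\rho)^Re^{\gamma(\rho+\rho^2)},$$

*where the maximum is over mixtures on $R$ independent rows from $Q$. The same holds with $H$ replaced in the maximum by its degree-$R$ Taylor polynomial.*

*Proof.* Let

$$G_n(z_1,\dots,z_n)=\frac1{n!}\,\partial_{y_1}\cdots\partial_{y_n}G\Big(\sum_iy_i[z_i]\Big)\Big|_{y=0}$$

be the symmetric form of the degree-$n$ part of $G$, and define $H_n$ likewise. Expanding (5), and using $\int_0^1\binom{n+i}n(1-s)^ns^i\,ds=1/(n+i+1)$, gives

$$H_n(z_1,\dots,z_n)=\sum_{i\ge0}\frac{\mathbb E\,G_{n+i}(z_1,\dots,z_n,Z^{(i)})}{n+i+1}.$$

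Here $Z^{(i)}$ denotes $i$ copies of one row $Z\sim Q$.

Let $\sigma=(\sigma_1,\dots,\sigma_l)$ be a composition of $n$, that is, a sequence of positive integers with sum $n$. With $Z_1,Z_2,\dots$ independent from $Q$, put

$$H_\sigma=\mathbb E\,H_n(Z_1^{(\sigma_1)},\dots,Z_l^{(\sigma_l)}),\qquad G_\sigma=\frac{\mathbb E\,G_n(Z_1^{(\sigma_1)},\dots,Z_l^{(\sigma_l)})}{n+1}.$$

Then $H_\sigma=G_\sigma+\sum_{i\ge1}G_{(\sigma,i)}$. Only finitely many terms are nonzero, so the alternating sum telescopes:

$$g(x)=G_\varnothing=\sum_\sigma(-1)^{l}H_\sigma .$$

This is the same alternating sum that defines Boolean cumulants [21].

Cauchy's estimate on the polydisc of radius $t/n$ gives $|H_n(z_1,\dots,z_n)|\le(e/t)^n\max_{|y|\le t}|H(y)|$, over mixtures on these rows. There are at most $2^n$ compositions of $n$, and $2e/11<1/2$. For $n\le R$ take $t=11$; these terms are unchanged if $H$ is truncated at degree $R$. For $n>R$ take $t=\rho$ and use (9). Summing the two geometric series proves the claim. $\square$

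The next proposition is the main step. It chooses a point by penalised maximisation, in the manner of Ekeland [6] and the Wiman–Valiron method [8].

**Proposition B.5 (A distant row).** *There are universal $c,C,R_0$ with the following property. If $R\ge R_0$, $|g(x)|\ge e^{-cR}$ and $\Gamma(z_0)>R/400$, then*

$$\mathbb E_{Z_1,\dots,Z_R\sim\tilde Q}\,\mathcal M(z_0,Z_1,\dots,Z_R)\ge\tau C^{-R}.$$

*Proof.* Set

$$\kappa=10^{-4},\qquad\eta=10^{-11},\qquad r=\eta R/400,\qquad L=\eta r .$$

Take $c=\eta^2/400$ and $R_0=1/c$. Then $L=cR\ge1$ and $r\ge10^{11}$. In this proof, $\|y\|$ means $\|y\|_r$. Put $U(y)=e^{\Gamma(y)}G(y)$. We have $|U(0)|\ge e^{-L}$, and $|U(y)|\le e^{|y|_*^2}$ by (7).

*Step 1: move to a negative weight.* The mixture $v=(r/\Gamma(z_0))[z_0]$ satisfies $\Gamma(v)=r$, $\|v\|\le2$ and $|v|_*^2\le L$. Let $M(t)=\max_{|\zeta+1|=t}|U(\zeta v)|$. Then $M(1)\ge e^{-L}$ and $M(4)\le e^{25L}$. Hadamard's three-circles theorem gives $M(1)^2\le M(1/4)M(4)$. So there is a multiple $u_0$ of $v$ with

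$$|U(u_0)|\ge e^{-27L},\qquad|\Gamma(u_0)+r|\le r/4,\qquad\|u_0\|\le5/2,\qquad|u_0|_*^2\le2L.$$

*Step 2: choose a point of slow growth.* For a list $\mathbf z$ beginning with $z_0$, define

$$V(\mathbf z)=\max\big\{|U(y)|e^{-\kappa r\|y-u_0\|}:\ y\text{ a mixture on }\mathbf z,\ \|y-u_0\|\le\kappa\big\}.$$

By (6), every such $y$ has $|y|_*^2\le4L+\frac12\kappa r\|y-u_0\|$. Hence $e^{-27L}\le V(\mathbf z)\le e^{4L}$, and a maximiser $u$ satisfies $\kappa r\|u-u_0\|\le62L$. With $\lambda=-\Gamma(u)$, it follows that

$$\|u-u_0\|\le\kappa/2,\qquad\|u\|\le3,\qquad|u|_*^2\le35L,\qquad|\lambda-r|\le r/3 .$$

Also $|G(u)|=e^{\operatorname{Re}\lambda}|U(u)|$ and $|U(u)|\ge V(\mathbf z)$.

*Step 3: evaluate the Shapley integral at $u$.* Append any row $z$ to the list, and put

$$b=r+\Gamma(z),\qquad\mu=\lambda+\Gamma(z),\qquad\Lambda=V(\mathbf z,z)/V(\mathbf z)\ge1.$$

Since $|\mu-b|\le b/3$, we have $\operatorname{Re}\mu\ge2b/3$ and $\operatorname{Re}(1/\mu)\ge3/(4b)$. Let $u(s)=(1-s)u+s[z]$ and $\omega(s)=U(u(s))/U(u)$. As $\Gamma(u(s))=\Gamma(u)+s\mu$,

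$$I(z):=\frac1{G(u)}\int_0^1G(u(s))\,ds=\int_0^1e^{-s\mu}\omega(s)\,ds.$$

We claim that

$$|I(z)-1/\mu|\le\Lambda/(20b).\tag{10}$$

Put $s_1=\kappa r/(16b)$. For complex $s$ with $|s|\le2s_1$, we have $\|u(s)-u\|\le4|s|b/r\le\kappa/2$. So $u(s)$ is admissible in the definition of $V(\mathbf z,z)$, which gives

$$|\omega(s)|\le\Lambda e^{4\kappa b|s|}.$$

Apply Cauchy's estimate on discs of radius $1/(\kappa b)\le s_1$, and integrate from $\omega(0)=1$. Since $e^4<55$, we get $|\omega(s)-1|\le55\kappa\Lambda\,bs\,e^{4\kappa bs}$ for $0\le s\le s_1$. Therefore

$$\int_0^{s_1}|e^{-s\mu}|\,|\omega(s)-1|\,ds\le55\kappa\Lambda\int_0^\infty bs\,e^{-bs/3}\,ds=\frac{495\kappa\Lambda}b.$$

For $s\in[s_1,1]$, inequality (8) and Step 2 give

$$|e^{-s\mu}\omega(s)|=\frac{|G(u(s))|}{|G(u)|}\le\exp\big(62L-\tfrac23sr-\tfrac12s(1-s)\Gamma(z)\big).$$

The exponent is at most $62L-sb/4$ when $s\le1/2$, and at most $62L-r/6-(1-s)b/4$ when $s\ge1/2$. Hence

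$$\int_{s_1}^1|e^{-s\mu}\omega(s)|\,ds+\int_{s_1}^\infty|e^{-s\mu}|\,ds\le\frac{10}b\,e^{62L-\kappa r/64}\le\frac\kappa b,$$

because $\kappa r=10^7L$. Since $1/\mu=\int_0^\infty e^{-s\mu}ds$ and $496\kappa\le1/20$, claim (10) follows.

*Step 4: average and iterate.* Let $Q'$ be the probability measure proportional to $Q/(r+\Gamma)$. By (5), $H(u)=G(u)\,\mathbb E_QI(Z)$. Since $\|u\|_R\le\|u\|\le3$ and $|G(u)|\ge V(\mathbf z)$, (10) gives

$$\mathcal M(\mathbf z)\ge V(\mathbf z)\operatorname{Re}\mathbb E_QI(Z)\ge\mathbb E_Q\Big[\frac1{r+\Gamma(Z)}\Big]\Big(\frac34V(\mathbf z)-\frac1{20}\mathbb E_{Q'}V(\mathbf z,Z)\Big).$$

The first factor on the right is at least $\tau/r$. Rearranging,

$$V(\mathbf z)\le\frac{2r}\tau\mathcal M(\mathbf z)+\frac12\mathbb E_{Q'}V(\mathbf z,Z).$$

Iterate $R$ times from $\mathbf z=(z_0)$, using the monotonicity of $\mathcal M$:

$$e^{-27L}\le\frac{4r}\tau\,\mathbb E_{Z_1,\dots,Z_R\sim Q'}\mathcal M(z_0,Z_1,\dots,Z_R)+2^{-R}e^{4L}.$$

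The last term is at most half the left side. Finally, $Q'\le(R/r)\tilde Q$ and $R/r$ is a universal constant. Replacing $Q'$ by $\tilde Q$ therefore costs a factor $C^R$. $\square$

**Proof of (3).** We first show that, for a universal $C_3\ge1$,

$$|g(x)|\le C_3^R\,\tau^{-1}\,\mathbb E\,\mathcal M(\mathbf Z)+C_3e^{-cR}.\tag{11}$$

Since $|g(x)|\le1$, we may assume $R\ge R_0$ and $|g(x)|\ge e^{-cR}$. Let $p=Q(\Gamma>R/400)$.

If $p>e^{-R}$, apply Proposition B.5 conditionally on $Z_0$. This gives $\mathbb E\mathcal M(\mathbf Z)\ge\tau(eC)^{-R}$, and (11) follows from $|g(x)|\le1$.

If $p\le e^{-R}$, let $Q_0$ be $Q$ conditioned on $\Gamma\le R/400$, and let $H^0$ be given by (5) with background $Q_0$. Consider mixtures on such rows with $|y|\le11$. They satisfy $\|y\|_R\le22$ and $|\Gamma(y)|+|y|_*^2\le132R/400\le R/3$. By (8), $|H-(1-p)H^0|\le pe^{R/3}$ on these mixtures, so $|H^0|\le2|H|+2e^{-2R/3}$. Also $Q_0\le4\tilde Q$, because $\theta\ge1/2$ on these rows and $p\le1/2$. Proposition B.4, applied to $Q_0$ with $\rho=11$, now gives

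$$|g(x)|\le4^{R+1}\,\mathbb E\mathcal M(\mathbf Z)+4e^{-2R/3}+2^{-R}e^{R/3}.$$

As $\tau\le1$, (11) holds in this case too. Combining (11) with Proposition B.3 for $C_1=eC_3$ proves (3). $\square$

**Proof of (4).** Put $\rho=\sqrt{R/\gamma}$. If $\rho<11$, the bound is trivial for large $C$, so assume $\rho\ge11$. Almost surely $\theta\ge1/2$, so $Q\le2\tilde Q$ and $\|y\|_R\le2|y|$. By (9), $|H(y)|\le e^{2R}$ for $|y|\le\rho$.

Let $F$ be as in Proposition B.3, and let $p$ be its Taylor polynomial of degree $R$. Points of $\Delta$ give mixtures with $|y|\le1$, so $|F-p|\le e^{2R}\rho^{-R}$ on $\Delta$. The Taylor form of Proposition B.4, followed by Proposition B.2, gives

$$|g(x)|\le2\cdot2^R\cdot2^{R+1}C_0^R\big(\mathcal E_R+e^{2R}\rho^{-R}\big)+(2e^3/\rho)^R.$$

This is (4). $\square$

### B.2 Proof of Corollary 4

We have $\mathcal E_R\le2\varepsilon$ for all $R$, and we may assume $\varepsilon>0$. Take $C\ge2$ in (3). If $d_x\varepsilon>C^{-2}$, the first claim follows from $|f|\le1$. Otherwise choose $R=\lfloor\log(1/(d_x\varepsilon))/(2\log C)\rfloor$, which bounds both terms of (3) by a constant times a fixed power of $d_x\varepsilon$.

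For the second claim, put $t=\log(1/\varepsilon)$ and use (4) with $R=\lceil3t/\log t\rceil$. When $t$ is large in terms of $\gamma$, we have $R\ge\gamma$, $(C\gamma/R)^{R/2}\le\varepsilon$ and $C^R=e^{O(t/\log t)}$. $\square$

### B.3 Proof of Proposition 5

Both constructions that follow use a discrete form of the telescoping sum in Proposition B.4. For a nonempty set $J=\{j_0<\dots<j_l\}\subseteq\{0,\dots,m\}$, define $M_Jh(x)$ as follows. Order $N$ uniformly at random. For $i=1,\dots,l$, overwrite the features of $x$ in positions $j_{i-1}+1,\dots,j_i$ with those of an independent row $Z_i\sim Q$. Then take the mean of $h$ at the resulting point.

**Proposition B.6.** *On bounded measurable functions, $T$ is invertible and $T^{-1}=\sum_J(-1)^{|J|-1}M_J$.*

*Proof.* Suppose $u$ depends only on a set of $n$ features. By the beta integral, $Tu$ is the mean of $u$ after overwriting a uniformly random subset of them, whose size is uniform on $\{0,\dots,n\}$. Thus $Tu-u/(n+1)$ is a sum of functions of fewer features, and is zero if $n=0$. It follows that $\prod_{i=1}^d(T-1/i)=0$, so $T$ is injective. This triangular structure was observed in [1].

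The operator $M_J$ depends only on the sequence $\sigma$ of gaps of $J$, so we may write it as $M_\sigma$. If the gaps sum to $|\sigma|$, there are $m+1-|\sigma|$ such sets $J$. Each function averaged in $M_\sigma h$ depends on $m-|\sigma|$ features. The first paragraph therefore gives

$$(m+1-|\sigma|)\,TM_\sigma=M_\sigma+\sum_{i=1}^{m-|\sigma|}M_{(\sigma,i)}.$$

The alternating sum over $\sigma$ telescopes to the identity. $\square$

**Proof of (i).** For $f=k((a,x),\cdot)$ and any input $(b,w)$,

$$\phi(b,w)=\int_0^1\mathbb E\Big[\big(k^{(A)}(a,b)-k^{(A)}(a,Z_A)\big)\prod_{j\in N}\big((1-s)k^{(j)}(x_j,w_j)+s\,k^{(j)}(x_j,Z_j)\big)\Big]ds.$$

All kernel values lie in $[0,1]$, so the expression in brackets is at most $e^{-s\Gamma_x(Z_N)}$ in modulus. Now use $\int_0^1e^{-s\Gamma}ds\le2/(1+\Gamma)$. The norm and the effect are immediate. $\square$

**Proof of (ii).** Take $m=R+3$. For $j\in N$, let $\mathcal X_j=\{1,\dots,m\}$ and $k^{(j)}(u,v)=1-\mathbf 1\{u\ne v\}/m$, so that $\Gamma_x\le1$. Let $Q$ be uniform on the $m$ constant rows, and let $x$ be one of them. Let feature $A$ be an independent uniform sign, with $k^{(A)}(a,a')=aa'$.

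Let $h$ be the indicator of the row $(1,2,\dots,m)$, and set $f(a,w)=a\,T^{-1}h(w)$. By (2), $\phi(a,w)=a\,h(w)$. A collage has at most $R+2<m$ distinct entries, so $\mathcal E_R=0$.

In Proposition B.6, $M_Jh(x)\neq0$ only if $J$ has at least $m-1$ gaps, all equal to one. One such set has $m$ gaps and two have $m-1$, and each gives $M_Jh(x)=m^{-m}$. Hence $|f(1,x)-f(-1,x)|=2m^{-m}$.

Each Gram matrix of $k^{(j)}$, $j\in N$, dominates $I/m$. There are $m^m$ rows, and $|T^{-1}h|\le2^{m+1}$. So $\|f\|\le m^{m/2}\|T^{-1}h\|_{\ell_2}\le m^m2^{m+1}$. The ratio of effect to norm is at least $(2m^2)^{-m}\ge m^{-3m}$. $\square$

### B.4 Proof of Theorem 6

Square (3), apply Jensen's inequality to $\mathcal E_R$, and average over $(X_A,X_A',X_N)$. This bounds the left side by

$$C^R\bar d^{\,2}\,\mathbb E\hat\Omega(f)+Ce^{-cR}\|f\|^2.$$

Since $\sup|f|\le\|f\|$, the Shapley functional $f\mapsto\phi(w)$ has a representer of norm at most $2$. Thus $\hat\Omega(f)=\langle f,\hat\Sigma f\rangle$, where $\hat\Sigma$ is an average of $n'$ independent, identically distributed operators of Hilbert–Schmidt norm at most $8$.

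By Pinelis [17], the average of $n'$ independent centred vectors of norm at most $b$ in a separable Hilbert space has norm at most $b\sqrt{2\log(2/\delta)/n'}$, with probability at least $1-\delta$. Taking $b=16$, we obtain simultaneously for all $f$

$$\mathbb E\hat\Omega(f)\le\hat\Omega(f)+16\|f\|^2\sqrt{2\log(2/\delta)/n'}.\qquad\square$$

### B.5 Proof of Theorem 7

**Proof of (i).** We adapt the subarc argument of Borwein and Erdélyi [3]. The effect $g$ is an ensemble of weight at most $B$ with $g(x)=1$, so $B\ge1$. Let $h=Tg$ and $\varepsilon=\sup|h|$. Then $0<\varepsilon\le B$, and $\varepsilon\le2\sup|\phi|$ by (1). Define

$$F(\zeta)=\sum_J(-\zeta)^{|J|-1}M_Jh(x).$$

By Proposition B.6, $F(1)=1$. Counting the sets $J$ by size gives

$$|F(\zeta)|\le\varepsilon d(1+|\zeta|)^m\le\varepsilon d\,e^{d|\zeta|}.\tag{12}$$

We also claim that $|F(\zeta)|\le d^2B$ when $|1-\zeta|\le1$. The operator $T$ maps the indicator of a box to an average of products $\prod_jh_j$ with $|h_j|\le1$. It therefore suffices to prove the bound $d^2$ for one such product and one fixed order of $N$.

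Singleton sets $J$ contribute at most $d$ in total. Now fix $\min J=i<j=\max J$. Regard each factor $h_l$ as a multiplication operator on $L^2(Q)$, and let $E$ be the orthogonal projection onto constants. Apart from factors evaluated at $x$, which have modulus at most one, the sum over these sets $J$ equals

$$-\zeta\,\mathbb E_Q\big[h_{i+1}(I-\zeta E)h_{i+2}(I-\zeta E)\cdots(I-\zeta E)h_j\mathbf 1\big].$$

When $|1-\zeta|\le1$, every operator here is a contraction and $|\zeta|\le2$. The total is at most $d+2\binom d2=d^2$, as claimed.

Put $u=\log(dB/\varepsilon)>0$. For $|t|\le\pi$, the two bounds give

$$\log|F(1-e^{\mathrm it})|\le\log(d^2B)-(u-d|t|)_+.$$

By subharmonicity, the mean of the left side over $t$ is at least $\log|F(1)|=0$. Hence

$$\min(u,\pi d)^2\le2\pi d\log(d^2B).$$

Finally, $\log(1/\varepsilon)\le u$, and (12) at $\zeta=1$ gives $\log(1/\varepsilon)\le\pi d$. This proves (i). $\square$

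**Proof of (ii).** Label the background rows $1,\dots,n$. For $I\subseteq\{1,\dots,n\}$, let $h_I$ be the indicator of the box whose $j$th side consists of the $j$th entries of the rows in $I$. Put $q=|I|/n$.

There are no ties, so each overwritten block in $M_Jh_I$ contributes a factor $q$. Summing over sets $J$ with given endpoints $i<j$ produces an average of box indicators, with coefficient $-q(1-q)^{j-i-1}$. Thus $T^{-1}h_I$ is an ensemble of weight at most $d^2$. Its value at a row in $I$ is

$$d-\sum_{i=1}^m(d-i)q(1-q)^{i-1}=\sum_{i=0}^m(1-q)^i,$$

and its value at any other background row is $-q(1-q)^{m-1}$. Its mean over the background rows is therefore $1-(1-q)^m$.

Let $I$ contain each label independently with probability $p$, and put $h_p=\mathbb Eh_I$. If all entries of $w$ come from the background, using $i$ distinct rows, then $h_p(w)=p^i$. Otherwise $h_p(w)=0$. By symmetry, $T^{-1}h_p$ has the same value at every background row, namely

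$$1-\mathbb E(1-q)^m=1-\mathbb E(1-p)^Y,$$

where $Y$ is the number of distinct labels in $m$ independent uniform draws.

We now extract a Chebyshev coefficient, as in the approximation of monomials [15]. Let $K=\lfloor\sqrt{m\log B}/100\rfloor$, so that $1\le K\le m/64$ for large $d$. Put $p(t)=(1-\cos t)/4\in[0,1/2]$ and

$$h=-\frac1{2\pi}\int_{-\pi}^\pi h_{p(t)}\cos(Kt)\,dt .$$

Powers $p(t)^i$ with $i<K$ are orthogonal to $\cos(Kt)$, so $\sup|h|\le2^{-K}$. The function $T^{-1}h$ is a finite ensemble of weight at most $d^2$.

The function $1-p(t)$ is the characteristic function of a step that equals $\pm1$ with probability $1/8$ each and $0$ otherwise. So at every background row, $T^{-1}h$ equals the probability $\beta$ that a walk with $Y$ such steps ends at $K$.

It remains to bound $\beta$ from below. Since $n\ge m$, we have $\mathbb EY\ge(1-1/e)m$, and therefore $\Pr(Y\ge m/2)\ge1/4$. Given $Y\ge m/2$, the number $Y'$ of nonzero steps is at least $m/16$ and has the parity of $K$ with probability at least $1/4$, for large $m$. For such $Y'$, the entropy bound for binomial coefficients gives

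$$2^{-Y'}\binom{Y'}{(Y'+K)/2}\ge\frac{e^{-K^2/Y'}}{Y'+1}.$$

Hence $\beta\ge e^{-16K^2/m}/(16d)$, where $16K^2/m\le\min\{K/4,(\log B)/625\}$.

Set $f(a,w)=\chi(a)\,T^{-1}h(w)/\beta$. It equals $\chi(a)$ on every background row. For large $d$, its weight is at most $16d^3B^{1/625}\le B$, because $B\ge d^4$. By (2),

$$\sup|\phi|\le\frac{2^{-K}}\beta\le16d\,e^{-(\log2-1/4)K}\le\exp\big(-c\sqrt{d\log B}\big).\qquad\square$$
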